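# Order-optimal co-design of LTI output feedback laws, filters and safe dwell-times for linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far co-design can enlarge the guaranteed time between two transmissions. The plant is linear, strictly proper, stabilizable and detectable. The controller is a strictly proper continuous-time LTI system of any order. The output and the input are transmitted synchronously and held, and stable filters may be placed at the sensor and at the actuator. A dwell-time is called *safe* if stability survives transmissions made earlier than the triggering rule requests. We prove that the supremum of the safe dwell-times lies between $1/(7\Lambda)$ and $\kappa_m/\Lambda$. Here $\Lambda$ is the value of an interpolation problem attached to the plant, and $\kappa_m$ depends only on the number $m$ of transmitted signals. The upper bound holds whatever the method of stability analysis, with or without filters. The lower bound uses a standard triggering rule and fails in general without filters. In particular, nonminimum-phase zeros limit the transmission intervals that any such controller can tolerate.

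## I. Introduction

Event-triggered output feedback needs a positive time between transmissions, and this time has to be long enough for the hardware. One way to secure it is to disable the triggering rule during a dwell-time $T$ after each transmission [2], with $T$ below the maximum allowable sampling period of [4]. Since this period depends on the controller, Abdelrahim, Postoyan, Daafouz and Nešić [1] designed the controller and the rule together, and maximized $T$ under linear matrix inequalities (LMIs). The method was extended to $\mathcal L_2$-stability in [3]. Many other synthesis conditions exist for aperiodic sampling, see the survey [5] and the recent work [6].

These conditions are only sufficient. When they return a small $T$, the cause may be the relaxation, the Lyapunov function, the controller order or the plant itself. The distinction matters, because a small-gain estimate can be finite for a loop that tolerates arbitrarily long intervals [7].

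The closest limitation results that we know concern other timing imperfections. For constant delays, Middleton and Miller [8] bound the margin achievable by any LTI controller, and interpolation gives lower bounds [9]. For constant clock offsets, [10] finds the exact limit for first-order plants. For aperiodic sampling, [11] gives an exact $\mathcal H_\infty$ theory in which the sampler and the hold are redesigned and depend on the sampling instants. None of these covers a time-invariant controller between zero-order holds, which is the loop of [1].

For this loop, with stable sensor and actuator filters allowed in the design, we find the best safe dwell-time of every stabilizable and detectable plant, up to a factor that depends only on the number of inputs and outputs. The main contribution is the converse. It applies to multivariable plants and to controllers of any order, and it captures the effect of the zeros as well as the poles. To our knowledge, no such converse was available. It follows that, once the controller and the filters are optimized, no stability analysis can improve on the certificate used in [1] by more than this factor.

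Section II fixes the notation and Section III states the problem. Section IV contains the main results. Section V treats the resulting optimization problem, Section VI returns to the example of [1], and Section VII concludes. Proofs are in the Appendix.

## II. Preliminaries

Let $\mathbb C_+:=\{s:\operatorname{Re}s\ge0\}$. Poles, zeros and eigenvalues in $\mathbb C_+$ are called *unstable*. A transfer matrix is *stable* if it is real-rational, proper and has no unstable pole. We write $\|\cdot\|_\infty$ for the $\mathcal H_\infty$ norm, $|\cdot|$ for the Euclidean norm, $\rho$ for the spectral radius and $\tilde f$ for the Laplace transform of $f$. We set $1/0:=\infty$.

Let $P$ be strictly proper. A strictly proper $Q$ is *admissible* if $Q$, $PQ$, $QP$ and $(I-PQ)P$ are stable. A strictly proper controller $u=Ky$ internally stabilizes $P$ if and only if $Q=-K(I-PK)^{-1}$ is admissible, and then $K=-Q(I-PQ)^{-1}$ [12]. We write
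$$\Theta:=PQ,\qquad S:=I-\Theta=(I-PK)^{-1}.$$

We use the bounded real lemma and spectral factorization [12]. We also use Pick's theorem [13]: given distinct $s_i$ with $\operatorname{Re}s_i>0$, the least norm of an $\mathcal H_\infty$ function with $f(s_i)=w_i$ is the least $\beta\ge0$ such that
$$\left[\frac{\beta^2-w_i\bar w_k}{s_i+\bar s_k}\right]_{i,k}\ge0. \tag{1}$$
For conjugate-symmetric data, a stable real-rational function attains it.

## III. Problem statement

Consider a stabilizable and detectable plant with a strictly proper $n_y\times n_u$ transfer matrix $P$, and let $m:=n_y+n_u$. A *design* consists of a strictly proper controller $K=(A_c,B_c,C_c)$ of any order and two square filters $F_y,F_u$ with Hurwitz realizations. The filters are located at the sensor and at the actuator, so the network sees the cascade $F_yPF_u$. We denote its realization by $(A_p,B_p,C_p)$ and its output by $y$. The choice $F_y=I$, $F_u=I$ gives the architecture of [1].

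At instants $0=t_0<t_1<\cdots$, which do not accumulate, $y$ and $u=C_cx_c$ are transmitted and then held. With $x=(x_p,x_c)$,
$$\dot x=Ax+BCx(t_i),\qquad t\in[t_i,t_{i+1}),$$
$$A=\begin{pmatrix}A_p&0\\0&A_c\end{pmatrix},\quad B=\begin{pmatrix}0&B_p\\B_c&0\end{pmatrix},\quad C=\begin{pmatrix}C_p&0\\0&C_c\end{pmatrix}.$$
The error $e:=Cx(t_i)-Cx$ is reset to zero at each transmission. In between,
$$\begin{pmatrix}\dot x\\\dot e\end{pmatrix}=\mathcal F\begin{pmatrix}x\\e\end{pmatrix},\qquad \mathcal F=\begin{pmatrix}\mathcal A_1&\mathcal B_1\\\mathcal A_2&\mathcal B_2\end{pmatrix},$$
where $\mathcal A_1=A+BC$, $\mathcal B_1=B$, $\mathcal A_2=-C\mathcal A_1$ and $\mathcal B_2=-CB$. The triggering rule of [1], [2] requests the next transmission at
$$\inf\{t\ge t_i+T:\ \gamma^2|e(t)|^2\ge\varepsilon_1|y(t)|^2\}. \tag{2}$$

**Definition 1.** A design *tolerates* $h>0$ if there are $c_0,\eta_0>0$ such that
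$$|x(t)|\le c_0e^{-\eta_0t}|x(0)|,\qquad t\ge0, \tag{3}$$
for all sequences with $t_{i+1}-t_i\le h$. A dwell-time $T$ is *safe* for a design if, for some $\gamma,\varepsilon_1,c_0,\eta_0>0$, (3) holds for all sequences in which each $t_{i+1}$ is at most (2). The suprema of such $h$ and $T$ over all designs are denoted $h^*(P)$ and $T^*(P)$.

A design with a safe dwell-time $T$ tolerates $T$, so $T^*\le h^*$. The same is true if (2) is replaced by any other rule with dwell-time $T$. The next lemma is the argument of [2], [4]. It shows that the dwell-times produced in [1] are safe.

**Lemma 1.** Let $L\ge|\mathcal B_2|$ and $\overline C_p=[C_p\ \ 0]$. Suppose that $\mathbf P>0$ and $\gamma,\varepsilon_1>0$ satisfy
$$\begin{pmatrix}\mathcal A_1^T\mathbf P+\mathbf P\mathcal A_1+\mathcal A_2^T\mathcal A_2+\varepsilon_1\overline C_p^T\overline C_p&\mathbf P\mathcal B_1\\\mathcal B_1^T\mathbf P&-\gamma^2I\end{pmatrix}<0. \tag{4}$$
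Then every $T<\mathcal T(\gamma,L):=\int_0^\infty(\phi^2+2L\phi+\gamma^2)^{-1}d\phi$ is safe. $\square$

Our objective is to determine $T^*$ and $h^*$ from the plant alone.

## IV. Main results

Define the frequency
$$\Lambda(P):=\inf_{Q\ \text{admissible}}\ \sup_{s\in\mathbb C_+}\rho\big(sP(s)Q(s)\big). \tag{5}$$
This quantity involves no sampling.

**Theorem 1.** For each $m$ there is a constant $\kappa_m$ such that every plant of Section III with $n_y+n_u=m$ satisfies
$$\frac1{7\Lambda(P)}\ \le\ T^*(P)\ \le\ h^*(P)\ \le\ \frac{\kappa_m}{\Lambda(P)}.$$
Moreover, every $T<1/(7\Lambda(P))$ is certified by Lemma 1 for a design whose filters have stable inverses. $\square$

The constant does not depend on the orders or the coefficients of the plant, the controller or the filters. For single-input single-output (SISO) plants it is an absolute constant. We do not evaluate it.

The upper bound concerns designs that remain stable under early transmissions. It does not restrict a controller tuned to one exact period, and it says nothing about average inter-transmission times.

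The difficulty in the converse is that a controller of high order may exploit aliasing, so the holds cannot simply be treated as delays. The following result removes the sampling from the problem.

**Theorem 2.** For each $m$ there is a constant $\lambda_m$ with the following property. If a design tolerates $h$, then
$$\mathcal F_\lambda:=\mathcal F-\lambda\operatorname{diag}(0,I_m)$$
is Hurwitz for every $\lambda\ge\lambda_m/h$. Equivalently, the loop is internally stable when both sample-and-hold devices are replaced by the filter $\lambda/(s+\lambda)$. $\square$

The matrix $\mathcal F_\lambda$ governs the mean of the state under Poisson transmissions of rate $\lambda$. Such sequences contain gaps longer than $h$. These gaps are rare, but the decay rate in (3) may be arbitrarily small, so a perturbation argument does not apply. We instead write the transition matrix of a long gap *exactly* as an affine combination of products of other transition matrices, and iterate until only short gaps remain.

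The rest of the proof adapts known ideas. The norm that makes all short transitions contractive is that of Rota and Strang [14]. The conformal mapping step follows the solution of the gain margin problem [15]. The role of $s\Theta(s)$ in sufficient conditions is known from [16], [17], and the passage from spectral radii to scaled norms is familiar from spectral interpolation [18].

When $n_u=1$, the scalar filter $F_u$ can be merged into $F_y$. The filters cannot be dropped altogether.

**Proposition 1.** For $a>1$, let
$$P_a(s)=\frac{(s+1)^3}{(s-1)(1+s/a)^3}.$$
Then $\Lambda(P_a)=1$, so $T^*(P_a)\ge1/7$. However, the supremum of the $h$ tolerated by designs with $F_y=F_u=1$ tends to $0$ as $a\to\infty$. $\square$

## V. Optimization problem

### A. Computing the index

If $n_y=1$, the spectral radius in (5) is $|sPQ|$. If $n_u=1$, it is $|sQP|$. In both cases (5) is a convex $\mathcal H_\infty$ problem. Otherwise it is a spectral interpolation problem, for which we do not claim an efficient algorithm.

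**Proposition 2.** Let $P\neq0$ be SISO. Suppose that its unstable poles $p_i$ and unstable zeros $z_k$ are simple and off the imaginary axis. Then $\Lambda(P)$ is the least $\beta\ge0$ satisfying (1) for the data $p_i\mapsto p_i$, $z_k\mapsto0$. $\square$

### B. Limits imposed by the poles and the zeros

Let $p_1,\dots,p_{n_+}$ be the unstable eigenvalues of the plant, with multiplicity. Let
$$E(P):=\max\Big\{\max_i|p_i|,\ \sum_i\operatorname{Re}p_i\Big\},$$
with $E(P)=0$ if $n_+=0$.

**Corollary 1.**

(i) $T^*$ and $h^*$ are infinite if and only if the plant has no unstable eigenvalue other than $0$.

(ii) If $P$ is SISO, with a pole $p$ and zeros $z_k$ in the open right half-plane, then
$$h^*\le\frac{\kappa_2}{|p|}\prod_k\left|\frac{p-z_k}{p+\bar z_k}\right|.$$

(iii) $h^*\le\kappa_m'/E(P)$, where $\kappa'_m$ depends only on $m$. If $P$ is square and invertible and $P^{-1}$ has no unstable pole, then also $T^*\ge1/(28E(P))$. $\square$

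## VI. Illustrative example

The plant studied in [1] is
$$P(s)=\frac{4s-1}{(s-1)(s-2)}.$$
In Proposition 2, write the interpolant as $\frac{s-1/4}{s+1/4}g(s)$. The data become $g_1:=g(1)=5/3$ and $g_2:=g(2)=18/7$. By (1), $\Lambda$ is the largest root of
$$\beta^2-3|g_2-g_1|\beta-g_1g_2=0, \tag{6}$$
that is, $\Lambda=(19+\sqrt{1201})/14\approx3.833$. Theorem 1 gives $T^*\ge0.037$, with a sensor filter and no restriction on the controller order. The largest dwell-time obtained in [1] is $0.0114$.

Now move the zero from $1/4$ to a point $z$ near $1$, keeping the poles fixed. Then $g_1=(1+z)/(1-z)$ and $g_2=2(2+z)/(2-z)$, so (6) gives $\Lambda\sim6/|1-z|$. Hence $T^*$ and $h^*$ are both of exact order $|1-z|$ as $z\to1$. This collapse is a property of the plant, and no LTI controller, filter or Lyapunov function can prevent it.

## VII. Conclusion

For LTI output feedback with synchronous zero-order holds and stable filters, the best safe dwell-time is $1/\Lambda(P)$ up to a factor that depends only on the number of transmitted signals. The triggering rule and the certificate of [1] attain this order. It remains open to find a good numerical value of $\kappa_m$, and to decide whether it can be taken independent of $m$.

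## Appendix

We write $a\lesssim b$ when $a\le\text{const}\cdot b$ with a constant that depends only on $m$. For a plant $P$, filtered or not, and a controller $K$, let
$$H:=C(sI-A)^{-1}B=\begin{pmatrix}0&P\\K&0\end{pmatrix},\qquad J:=\operatorname{diag}(I_{n_y},-I_{n_u}).$$
Then $JHJ=-H$, and $(I-H)^{-1}=I+C(sI-\mathcal A_1)^{-1}B$ has determinant
$$\det S=\det(sI-A)/\det(sI-\mathcal A_1). \tag{7}$$

For $\eta>0$, let
$$q_\eta(s):=1-\prod_{i=1}^{n_+}\frac{s-p_i}{s+\bar p_i+\eta}.$$
Both $q_\eta$ and $(1-q_\eta)P$ are stable. Each factor has modulus at most $1$ on $\mathbb C_+$, so $|q_\eta|\le\sum_i(2\operatorname{Re}p_i+\eta)/|s+\bar p_i+\eta|$. Treating $|s|\le2(\max_i|p_i|+\eta)$ and its complement separately, we get
$$|q_\eta|\le2,\qquad|sq_\eta|\le4E(P)+4n_+\eta\qquad\text{on }\mathbb C_+. \tag{8}$$

### Proof of Lemma 1

By (4), there is $\varepsilon_2>0$ such that $V=x^T\mathbf Px$ satisfies
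$$\dot V\le-|\mathcal A_2x|^2-\varepsilon_1|y|^2+\gamma^2|e|^2-\varepsilon_2(|x|^2+|e|^2).$$
Let $\phi$ solve $\dot\phi=-(\phi^2+2L\phi+\gamma^2)$ with $\phi(T)=0$. It is finite and nonnegative on $[0,T]$ because $T<\mathcal T(\gamma,L)$. Extend it by zero after $T$, and set $U:=V+\phi(t-t_i)|e|^2$.

For $t-t_i<T$,
$$\tfrac{d}{dt}(\phi|e|^2)\le-(\phi^2+\gamma^2)|e|^2+2\phi|e||\mathcal A_2x|\le|\mathcal A_2x|^2-\gamma^2|e|^2.$$
For $t-t_i>T$, we have $\gamma^2|e|^2\le\varepsilon_1|y|^2$. In both cases $\dot U\le-\varepsilon_2(|x|^2+|e|^2)$. A transmission at any time does not increase $U$, so (3) follows. $\square$

### A growth estimate

From here to the end of the proof of the upper bound, we fix a design that tolerates $h$, and we rescale time so that $h=1$. We may assume that $B$ is injective. Indeed, we can append the unobservable states $\dot z=-z+Cx(t_i)$, which changes neither $H$, nor the unstable eigenvalues, nor the fact that $1$ is tolerated.

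With $\Psi(t):=\int_0^te^{A\tau}d\tau$, we have
$$e^{\mathcal Ft}=\begin{pmatrix}M(t)&b(t)\\-c(t)&r(t)\end{pmatrix},$$
where
$$M=e^{At}+\Psi BC=I+\Psi\mathcal A_1,\quad b=\Psi B,\quad c=C(M-I),\quad r=I-Cb.$$
Note that $\tilde r(s)=(I-H(s))/s$.

On the complexified state space, define
$$\|x\|:=\sup e^{\eta_0(\tau_1+\dots+\tau_k)}|M(\tau_k)\cdots M(\tau_1)x|,$$
where the supremum is over $k\ge0$ and $\tau_i\in(0,1]$. By (3) this is a norm, and
$$\|M(t)\|\le e^{-\eta_0t}<1,\qquad0<t\le1. \tag{9}$$
Since $M(t/k)^k\to e^{\mathcal A_1t}$, the matrix $\mathcal A_1$ is Hurwitz.

**Lemma 2.** There are $\alpha\ge1$, depending only on $m$, and a norm $|\cdot|_*$ on $\mathbb C^m$ such that $\|e^{\mathcal Ft}\|\le\alpha e^{\alpha t}$ for all $t\ge0$, in the operator norm induced by $\|x\|+|e|_*$. Every unstable eigenvalue $p$ of $A$ satisfies $\operatorname{Re}p\le\alpha$ and $|\operatorname{Im}p|<2\pi$.

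*Proof. Step 1: imaginary parts.* Let $p$ be an unstable eigenvalue with left eigenvector $v$, and suppose that $\omega:=|\operatorname{Im}p|\ge2\pi$. Then
$$vM(t)=v+p^{-1}(e^{pt}-1)v\mathcal A_1.$$
The number $e^{pt}-1$ is negative at $t=\pi/\omega$ and nonnegative at $t=2\pi/\omega$. So a convex combination of $M(\pi/\omega)$ and $M(2\pi/\omega)$ has the eigenvalue $1$. This contradicts (9).

*Step 2: norms for the error.* The semigroup property of $e^{\mathcal Ft}$ gives
$$b(t)c(a)=M(t)M(a)-M(t+a),\qquad b(t+a)=M(t)b(a)+b(t)r(a).$$
For $t>0$, let $|v|_t:=\max_{0\le\tau\le t}\|b(\tau)v\|$, which is a norm because $B$ is injective. By (9), for $t+a\le1$,
$$|c(a)x|_t\le2\|x\|,\qquad|r(a)v|_t\le2|v|_{t+a},\qquad|v|_{t+a}\le|v|_a+|r(a)v|_t. \tag{10}$$

*Step 3: a spectral bound.* Let $\delta:=1/(8m)$ and $R:=r(\delta)$. We show that $\rho(R)\lesssim1$. In this step, $M,b,c$ are evaluated at $\delta$. For $|w|<1$, set
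$$F(w):=I-wR+w^2c(I-wM)^{-1}b=(1-w)\big(I+wC(I-wM)^{-1}b\big).$$
Since $M-bC=e^{A\delta}$,
$$\det F(w)=(1-w)^m\det(I-we^{A\delta})/\det(I-wM).$$
Every zero of $\det F$ in the unit disc is therefore $e^{-p\delta}$ for an unstable eigenvalue $p$. By Step 1, it satisfies $|\arg w|\le\pi/8$.

By (10), $|R^kcx|_\delta\le2^k|cx|_{(k+1)\delta}\le2^{k+1}\|x\|$ for $k<m$. Also $\|bv\|\le|v|_\delta$. Hence
$$|R^kc(I-wM)^{-1}bv|_\delta\le2^{m+1}|v|_\delta,\qquad k<m,\quad|w|\le\tfrac12. \tag{11}$$

Suppose that $\varrho:=\rho(R)\to\infty$ along a sequence of plants and designs with the same $m$. Pass to a subsequence along which the eigenvalues of $R/\varrho$ converge, so that $\det(I-zR/\varrho)$ tends to a polynomial $g(z)$ with $g(0)=1$. Since $J(I-R)J=-(I-R)$, the spectrum of $R$ is symmetric about $1$. Thus $g$ has a zero $z_0$ with $|z_0|=1$ and $\operatorname{Re}z_0\le0$.

Take a circle around $z_0$, of radius at most $1/2$, on which $g\ne0$, and put $w=z/\varrho$. On this circle, the Cayley–Hamilton theorem writes $(I-wR)^{-1}$ as a combination of the $(wR)^k$, $k<m$, with coefficients that remain bounded. By (11), the spectral radius of $(I-wR)^{-1}F(w)-I$ is $O(\varrho^{-2})$. So $\det F(z/\varrho)\to g(z)$ uniformly on the circle. By Rouché's theorem, $\det F(z/\varrho)$ eventually has a zero inside it. Such a zero satisfies $|\arg w|\ge\pi/3$, a contradiction.

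*Step 4: conclusion.* Let $|v|_*:=|v|_{m\delta}$. Using the third inequality in (10), then Cayley–Hamilton with Step 3, and then the second inequality in (10), we obtain
$$|v|_{(m+1)\delta}\le\sum_{k=0}^m|R^kv|_\delta\lesssim\sum_{k=0}^{m-1}|R^kv|_\delta\lesssim|v|_*.$$
Hence $|r(a)v|_*\le2|v|_{(m+1)\delta}\lesssim|v|_*$ for $a\le\delta$. The other three blocks of $e^{\mathcal Fa}$ have norm at most $2$. The semigroup property now gives the growth bound. Finally, $\mathcal F$ is similar to $\left(\begin{smallmatrix}A&B\\0&0\end{smallmatrix}\right)$, so $\operatorname{Re}p\le\alpha$. $\square$

### Proof of Theorem 2

Let $\lambda\ge4\alpha$, and suppose that $\mathcal F_\lambda\xi=s_0\xi$ with $\xi=(x_0,e_0)\ne0$ and $s_0\in\mathbb C_+$. We derive a contradiction when $\lambda$ exceeds a constant that depends only on $m$.

We have $\xi=\lambda((s_0+\lambda)I-\mathcal F)^{-1}(x_0,0)$. Thus $x_0\ne0$ and, with $N(t):=e^{-s_0t}M(t)$,
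$$\int_0^\infty\lambda e^{-\lambda t}N(t)x_0\,dt=x_0. \tag{12}$$

Let $\mu$ be the law of the matrix $N(\tau)$, where $\tau$ is exponentially distributed with rate $\lambda$. Split it as $\mu=\mu_s+\mu_l$, according to whether the gap is short ($\tau\le1$) or long ($\tau>1$).

We multiply measures on matrices by taking the image of the product measure under $(X,Y)\mapsto XY$. With the norm $\|\sigma\|=\int\max(1,\|X\|)\,d|\sigma|$, the measures of finite norm form a unital Banach algebra. We have $\|\mu_s\|\le1$. By Lemma 2, $\|\mu_l\|\le1/24$ for large $\lambda$.

For positive measures, write $\sigma\preceq\sigma'$ if $\int|f|d\sigma\le\int|f|d\sigma'$ for every real-valued, real-affine function $f$ of a complex matrix. This relation is preserved by sums and by norm limits. It is also preserved by products, since $X\mapsto f(YXZ)$ is again affine.

*Step 1: rewriting a long gap.* We claim that
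$$\mu_l\preceq\varepsilon\sum_{k\ge0}(3/4)^k\mu^k,\qquad\text{with }\varepsilon\lesssim e^{-\lambda/2}. \tag{13}$$

For $\nu\ge0$, let $N_\nu(t)$ be the upper left block of $e^{-s_0t}e^{\mathcal F_\nu t}$, so that $N_0=N$. Since $\mathcal F_\nu=-\nu I+\mathcal F+\nu\operatorname{diag}(I,0)$, iterating the variation of constants formula gives
$$N_\nu(t)=e^{-\nu t}\sum_{k\ge1}\nu^{k-1}\int_{\tau_1+\dots+\tau_k=t}N(\tau_k)\cdots N(\tau_1)\,d\tau_1\cdots d\tau_{k-1}, \tag{14}$$
where $\tau_i\ge0$. The weights in (14) are nonnegative and have total mass one.

Let
$$D(s,\nu):=\frac{\det(sI-\mathcal F_\nu)}{\det(sI-\mathcal F)}=\det(I_m+\nu\tilde r(s)),$$
$$d(s,\nu):=D(s+s_0,\nu)\,D(s+\bar s_0,\nu).$$
The parameter $\nu$ enters only $m$ diagonal entries of $\mathcal F_\nu$. By Cramer's rule, $d(s,\nu)$ and $d(s,\nu)\tilde N_\nu(s)$ are therefore polynomials in $\nu$ of degree at most $2m$. Their values at $\nu=0$ are $1$ and $\tilde N(s)$.

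Take the nodes $\nu_i=\lambda(4m+i)/(8m)\in[\lambda/2,3\lambda/4]$, $i=0,\dots,2m$. Lagrange interpolation gives real numbers $\ell_i$, depending only on $m$, such that
$$1=\sum_i\ell_id(s,\nu_i),\qquad\tilde N(s)=\sum_i\ell_id(s,\nu_i)\tilde N_{\nu_i}(s). \tag{15}$$

Now $D(s+s_0,\nu_i)$ is the Laplace transform of a measure on $[0,\infty)$. This measure is the convolution determinant of $\delta_0I+\nu_ie^{-s_0t}r(t)dt$, where $\delta_0$ is the Dirac mass. Convolving it with its complex conjugate gives a *real* measure $d_i$ whose transform is $d(s,\nu_i)$.

To bound $d_i$, compute the determinant in an Auerbach basis of $|\cdot|_*$, that is, a basis of unit vectors whose dual functionals have norm one. In this basis, the entries of $r(t)$ are bounded by $\alpha e^{\alpha t}$. Each entry of the matrix of measures then has total variation at most $1+4\alpha$ against the weight $e^{-\lambda t/2}$. This weighted norm is submultiplicative under convolution, so
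$$\int e^{-\lambda t/2}|d_i|(dt)\lesssim1. \tag{16}$$

The first identity in (15) says that $\sum_i\ell_id_i([0,t])=1$. Together with the second, it gives, for every real-affine $f$,
$$f(N(t))=\sum_i\ell_i\int_{[0,t]}f(N_{\nu_i}(t-a))\,d_i(da).$$
We use (16), and then (14) with $\nu_i\le3\lambda/4$ and $\nu_i+\lambda/2\ge\lambda$, to obtain
$$\int_0^\infty\lambda e^{-\lambda t/2}|f(N(t))|dt\lesssim\sum_i\int_0^\infty\lambda e^{-\lambda t/2}|f(N_{\nu_i}(t))|dt\lesssim\sum_{k\ge1}(3/4)^k\!\int|f|d\mu^k.$$
The left-hand side is at least $e^{\lambda/2}\int|f|d\mu_l$. This proves (13). From now on, $\lambda$ is large enough that $\varepsilon\le10^{-4}$.

*Step 2: eliminating the long gaps.* Let
$$\Xi(\sigma):=\varepsilon\sum_{k\ge0}(3/4)^k(\mu_s+\sigma)^k.$$
Using only $\|\mu_s\|\le5/4$, we have $\frac34\|\mu_s+\sigma\|\le31/32$ on the ball $\|\sigma\|\le1/24$. On this ball, $\|\Xi(\sigma)\|\le32\varepsilon$ and $\Xi$ has Lipschitz constant at most $768\varepsilon<1$. So $\Xi$ is a contraction of the ball into itself.

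The same estimates hold in the algebra of power series with norm $\sum_k|g_k|(5/4)^k$, when the indeterminate replaces $\mu_s$. Iterate there from zero, and substitute $\mu_s$ in the limit. This shows that the fixed point of $\Xi$ is $\sum_kg_k\mu_s^k$, with $0\le g_k\le32\varepsilon(4/5)^k$.

The map $\Xi$ preserves $\preceq$, and (13) reads $\mu_l\preceq\Xi(\mu_l)$. Iterating and passing to the limit gives
$$\mu_l\preceq32\varepsilon\sum_{k\ge0}(4/5)^k\mu_s^k. \tag{17}$$

*Step 3: the contradiction.* Normalize $\|x_0\|=1$, and take a linear functional $\psi$ of norm one with $\psi(x_0)=1$. Set
$$f(X):=1-\operatorname{Re}\psi(Xx_0),\qquad a_n:=\int f\,d\mu_s^n.$$
By (9), $0\le f\le2$ on products of short transitions. Hence $0\le a_n\le2$, and moreover $a_0=0$ and $a_1>0$.

By (12), $\int f(XY)\mu(dY)=f(X)$. Therefore $a_n=a_{n+1}+\int f\,d(\mu_s^n\mu_l)$. Since $|f|=f$ on products of short transitions, (17) yields
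$$a_{n+1}\le a_n+32\varepsilon\sum_{k\ge0}(4/5)^ka_{n+k}.$$
Let $a^*:=\sup_n(9/10)^na_n\in(0,2]$. As $a_0=0$, the last inequality gives
$$a^*\le\tfrac9{10}(1+288\varepsilon)a^*<a^*,$$
a contradiction. $\square$

### A bound on the poles

Let $\tau_0:=1/\lambda_m$ and $W(s):=s(I-H(s))^{-1}$. The matrix $\mathcal F_\lambda$ is similar to $\left(\begin{smallmatrix}A&B\\\lambda C&-\lambda I\end{smallmatrix}\right)$, which gives
$$\det(sI-\mathcal F_\lambda)=\det(sI-\mathcal A_1)\det(\lambda I+W(s)).$$
By Theorem 2,
$$I+\tau W(s)\ \text{ is invertible for }s\in\mathbb C_+,\ 0\le\tau\le\tau_0. \tag{18}$$

We shall use the function
$$\chi(z):=\frac{\sqrt{1+z}-1}{\sqrt{1+z}+1}=\frac z{(1+\sqrt{1+z})^2},\qquad|\chi(z)|\ge\frac{|z|}{4(1+|z|)}, \tag{19}$$
which maps $\mathbb C\setminus(-\infty,-1]$ into the unit disc. Functions of matrices are defined by the holomorphic functional calculus.

**Lemma 3.** $E(P)\lesssim1$.

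*Proof.* Lemma 2 gives $|p_i|\lesssim1$. By (18), $g(s):=\det\chi(\tau_0W(s))$ is analytic and bounded by $1$ on $\mathbb C_+$. By (7) and (19), it vanishes at the $p_i$, with multiplicity.

At $\sigma=2\alpha$, the matrix $W(\sigma)^{-1}=\tilde r(\sigma)$ has norm at most $1$ by Lemma 2. So the eigenvalues of $W(\sigma)$ have modulus at least $1$, and (19) gives $|g(\sigma)|\gtrsim1$. Dividing $g$ by the Blaschke factors of the $p_i$ with positive real part, we find
$$1\lesssim\prod_i\left|\frac{\sigma-p_i}{\sigma+\bar p_i}\right|^2\le\exp\Big(-\sum_i\frac{4\sigma\operatorname{Re}p_i}{|\sigma+p_i|^2}\Big).$$
Hence $\sum_i\operatorname{Re}p_i\lesssim1$. $\square$

### Proof of Theorem 1: upper bound

We must show that $\Lambda(P)\lesssim1$. The cascade $F_yPF_u$ is stabilizable and detectable, because $\mathcal A_1$ is Hurwitz. If $K'$ stabilizes it, then $F_uK'F_y$ stabilizes $P$, and the two matrices $\Theta$ have the same eigenvalues. Thus $\Lambda(P)\le\Lambda(F_yPF_u)$, and we may let $P$ denote the cascade. Let $Q,\Theta,S$ correspond to the given controller. We construct a new admissible parameter from them.

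*Step 1: a scalar transformation.* Since $JHJ=-H$,
$$(I+\tau W)(I+\tau JWJ)=I+(2\tau s+\tau^2s^2)(I-H^2)^{-1}.$$
The matrix $(I-H^2)^{-1}$ is block diagonal, with first block $S$. Define
$$\varphi_\tau(s,\zeta):=1+(2\tau s+\tau^2s^2)\zeta,$$
$$\mathcal U:=\{(s,\zeta):\ \operatorname{Re}s>-1/\tau_0,\ \ \varphi_\tau(s,\zeta)\ne0\text{ for all }\tau\in[0,\tau_0]\}.$$
The set $\mathcal U$ is open. By (18), it contains $(s,\zeta)$ whenever $s\in\mathbb C_+$ and $\zeta$ is an eigenvalue of $S(s)$.

On $\mathcal U$, consider the analytic fourth root of $\varphi_{\tau_0}$ given by
$$\Phi:=\exp\Big(\frac14\int_0^{\tau_0}\frac{\partial_\tau\varphi_\tau}{\varphi_\tau}d\tau\Big).$$
As a polynomial in $\tau$, $\varphi_\tau$ has at most two linear factors. The argument of each varies by less than $\pi$ on $[0,\tau_0]$. Hence $\operatorname{Re}\Phi>0$, and $Y:=(\Phi-1)/(\Phi+1)$ satisfies
$$|Y|<1,\qquad Y(s,0)=Y(0,\zeta)=0,\qquad Y(s,1)=\chi(\tau_0s).$$

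The only zero of $\chi(\tau_0s)$ is a simple one at $s=0$. So $Z(s,\zeta):=Y(s,\zeta)/\chi(\tau_0s)$ is analytic on $\mathcal U$, with $Z(s,0)=0$ and $Z(s,1)=1$. We can therefore write
$$Z(s,\zeta)=\zeta-\zeta(1-\zeta)k(s,\zeta),$$
with $k$ analytic on $\mathcal U$. By (19),
$$|s(1-Z(s,\zeta))|\le5|s|+4/\tau_0. \tag{20}$$

*Step 2: rational approximation.* The matrix $X(s):=k(s,S(s))$ is analytic on $\mathbb C_+$ and conjugate-symmetric. For $s\in\mathbb C_+$ and $|\zeta-1|\le1/4$,
$$\varphi_\tau=(1+\tau s)^2\big[1+(\zeta-1)(1-(1+\tau s)^{-2})\big],$$
and the bracket has modulus at least $1/2$. So these points lie in $\mathcal U$, and $Z\to1$ uniformly in such $\zeta$ as $s\to\infty$. Since $S(s)\to I$, Cauchy's formula on $|\zeta-1|=1/4$ shows that $X(s)\to-I$.

Thus $X$ is continuous on $\mathbb C_+\cup\{\infty\}$. It is therefore a uniform limit on $\mathbb C_+$ of real polynomials $X_n$ in $(1-s)/(1+s)$, which are stable.

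*Step 3: the new parameter.* Let $q:=q_\eta$ with $\eta=1/(n_++1)$. By (8) and Lemma 3, $(1+|s|)|q|\lesssim1$. Set
$$Q_n:=qQ(I+X_nS).$$
It is strictly proper, and $Q_n$, $PQ_n$ and $Q_nP$ are stable. So is
$$(I-PQ_n)P=(1-q)P+q(I-\Theta X_n)SP.$$
Hence $Q_n$ is admissible.

Since $s\Theta$ is bounded, $sPQ_n$ converges uniformly on $\mathbb C_+$ to the bounded function $sq\,(I-Z(s,S))$. By (20), the spectral radius of this limit is at most $|q|(5|s|+4/\tau_0)\lesssim1$. The spectral radius is uniformly continuous on bounded sets of matrices, so $\Lambda(P)\lesssim1$. Undoing the time scaling gives $h\Lambda(P)\le\kappa_m$. $\square$

### Proof of Theorem 1: lower bound

*Step 1: the controller.* Fix $\beta>\Lambda(P)$ and an admissible $Q_0$ such that $\Theta_0=PQ_0$ satisfies $\rho(s\Theta_0)\le\beta$ on $\mathbb C_+$. Let
$$Q:=Q_0\,\frac{s\Theta_0+\beta I}{s+\beta}.$$
The matrices $Q$, $PQ$ and $QP=Q_0P(sQ_0P+\beta I)/(s+\beta)$ are stable, and
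$$I-PQ=\frac{s(I+\Theta_0)+\beta I}{s+\beta}(I-\Theta_0).$$
So $Q$ is admissible. Let $K$ be its controller. Every eigenvalue $\theta$ of $V:=\operatorname{diag}(PQ,QP)$ satisfies $|s\theta|\le2\beta^2/|s+\beta|$.

Let $G:=H(I-H)^{-1}$. The matrices $G$ and $JGJ=-H(I+H)^{-1}$ commute. Their sum is $-2V$ and their product is $V$. Each eigenvalue $z$ of $G$ therefore solves $z^2+2\theta z+\theta=0$ for some eigenvalue $\theta$ of $V$.

At $s=j\omega$, put $\vartheta:=\arctan(|\omega|/\beta)$. Then $|\omega\theta|\le2\beta\cos\vartheta$ and $\omega^2|\theta|\le2\beta^2\sin\vartheta$, so
$$|\omega z|\le\beta\Big(2\cos\vartheta+\sqrt{4\cos^2\vartheta+2\sin\vartheta}\Big)\le\Big(2+\tfrac{\sqrt{17}}2\Big)\beta<4.07\beta.$$

*Step 2: the filters.* Let $\Gamma:=4.1\beta$, $X_1(\omega):=j\omega G(j\omega)/\Gamma$ and $X_2:=JX_1J$. These matrices commute, are continuous on $\mathbb R\cup\{\infty\}$, and have spectral radius at most $4.07/4.1$. The series
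$$\Delta:=\sum_{k,l\ge0}(X_1^kX_2^l)^*X_1^kX_2^l$$
therefore converges uniformly. Its sum is conjugate-symmetric in $\omega$ and satisfies
$$\Delta\ge I,\qquad X_1^*\Delta X_1\le\Delta-I,\qquad J\Delta J=\Delta.$$
The last identity means that $\Delta$ is block diagonal.

Approximate each block uniformly by a positive definite trigonometric polynomial in $(1-j\omega)/(1+j\omega)$ with real coefficients, and take its spectral factor. This gives a stable $F=\operatorname{diag}(F_y,F_u^{-1})$, with a stable inverse, such that $X_1^*F^*FX_1<F^*F$ on $\mathbb R\cup\{\infty\}$.

Use the filters $F_y,F_u$ and the controller $F_u^{-1}KF_y^{-1}$. This loop is internally stable, and $G$ is replaced by $G_F:=FGF^{-1}$, with $\|sG_F\|_\infty<\Gamma$.

*Step 3: the triggering rule.* For the new loop,
$$-sG_F(s)=\mathcal B_2+\mathcal A_2(sI-\mathcal A_1)^{-1}\mathcal B_1.$$
Hence $|\mathcal B_2|\le\Gamma$ and $\|\mathcal A_2(sI-\mathcal A_1)^{-1}\mathcal B_1\|_\infty<2\Gamma$. By the bounded real lemma, (4) holds with $\gamma=2\Gamma$ and some small $\varepsilon_1>0$. Lemma 1 then certifies every $T$ below
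$$\mathcal T(2\Gamma,\Gamma)=\frac\pi{3\sqrt3\,\Gamma}>\frac1{7\beta}.$$
Since $\beta>\Lambda(P)$ was arbitrary, the proof is complete. $\square$

### Proof of Proposition 2

Here $Q=\Theta/P$ is admissible exactly when $\Theta$ is stable, has a larger relative degree than $P$, and satisfies $\Theta(p_i)=1$ and $\Theta(z_k)=0$. Then $s\Theta$ interpolates the data, so $\Lambda$ is at least the value given by (1).

Conversely, let $n$ be the relative degree of $P$, and let $v_\eta(s):=s(s+\eta)^{-1}(1+\eta s)^{-n}$. We have $\|v_\eta\|_\infty\le1$, and $v_\eta\to1$ at each node as $\eta\to0$. Let $f_\eta$ be a least-norm interpolant of the data divided by $v_\eta$. Then $\Theta=v_\eta f_\eta/s$ meets the conditions above, and $\|s\Theta\|_\infty\le\|f_\eta\|_\infty$. The least norm is continuous in the interpolated values, which gives the reverse inequality. $\square$

### Proof of Proposition 1

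Proposition 2 gives $\Lambda(P_a)=1$. Suppose that unfiltered designs $K_a$ tolerate a fixed $h>0$ along a sequence $a\to\infty$.

By Lemma 2, there is $\sigma>0$ such that $H(s)/s=I/s-\tilde r(s)$ is bounded on $\operatorname{Re}s\ge\sigma$ in an induced norm. Both $\sigma$ and the bound depend only on $h$. The number $P_a(s')K_a(s)/(s's)$ is an eigenvalue of $H(s')H(s)/(s's)$, so it is bounded uniformly in $a$ for $s,s'$ in this half-plane.

Take $s'=a$. Since $P_a(a)/a\to\infty$, we get $K_a(s)\to0$, and hence $S_a(s)\to1$, for each $s$ with $\operatorname{Re}s\ge\sigma$.

Now use the function $Y$ from the proof of the upper bound, with $\tau_0=h/\lambda_2$. The functions $Y(s,S_a(s))$ are analytic and bounded by $1$ on $\mathbb C_+$, and they tend to $\chi(\tau_0s)$ for $\operatorname{Re}s\ge\sigma$. By Vitali's theorem, their values at $s=1$ tend to $\chi(\tau_0)\ne0$. But $S_a(1)=0$, so these values are all zero, a contradiction. $\square$

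### Proof of Corollary 1

(i) By (7), $\Theta(p_i)$ has the eigenvalue $1$ for every admissible $Q$. Thus $\Lambda\ge\max_i|p_i|$. If all the $p_i$ are zero, fix an admissible $Q$. Then $q_\eta Q$ is admissible, because $(I-q_\eta\Theta)P=(1-q_\eta)P+q_\eta SP$. By (8), $\Lambda\le4n_+\eta\|\Theta\|_\infty$ for every $\eta>0$, so $\Lambda=0$. The claim follows from Theorem 1.

(ii) The function $s\Theta(s)$ vanishes at the $z_k$ and equals $p$ at $p$. Dividing it by the Blaschke product of the $z_k$ gives $\Lambda\ge|p|\prod_k|p+\bar z_k|/|p-z_k|$, and Theorem 1 applies.

(iii) The upper bound is Lemma 3 after rescaling time. For the lower bound, let $v:=(sq_\eta+a)/(s+a)$ with $a>0$. This function is stable and strictly proper, $1-v=s(1-q_\eta)/(s+a)$, and $\|v\|_\infty\le1+\|sq_\eta\|_\infty/a$. Hence $Q=q_\eta v^nP^{-1}$ is admissible for a large $n$ that depends only on $P$. Letting $a\to\infty$ and then $\eta\to0$ in (8) gives $\Lambda\le4E(P)$, and Theorem 1 applies. $\square$
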